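\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\def\eps{\varepsilon}
\def\EE{{\sf E}}
\def\NN{{\mathbb N}}
\def\CC{{\mathbb C}}
\def\cA{{\mathcal A}}
\def\cW{{\mathcal W}}
\def\cU{{\mathcal U}}
\def\bx{\boldsymbol{x}}
\def\by{\boldsymbol{y}}
\def\bxi{\boldsymbol{\xi}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Unbiased Weak Metrics for Asymmetric Bernoulli Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Timofeev and Kaltchenko found a weak metric that makes the nearest-neighbor
estimator of inverse entropy exactly unbiased for a symmetric Bernoulli measure.
We ask whether the symmetry is necessary. It is shown that it is necessary for
two letters, but that every alphabet of at least twelve letters carries an
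asymmetric Bernoulli measure with an unbiased weak metric. The examples belong to
a two-parameter family, for which the exact threshold of existence is found.
In contrast, if one letter has probability at least $0.77$, then no weak metric
gives a bias $O(n^{-c})$ with $c>0$.
\end{abstract}

\maketitle

\section{Introduction}

We study the bias of nearest-neighbor estimators of the entropy $h$ of an
information source. Such estimators go back to Grassberger~\cite{Gr}. They
receive $n+1$ independent sequences and use only the distances between them.
For the estimator $\eta_n^{(k,m)}$ of $1/h$ (see~\eqref{eta}) the variance is
at most of order $n^{-1}$, up to logarithms~\cite{TK}. Its accuracy is therefore
decided by the bias, and the bias depends on the metric.

For the standard metric and Markov measures, the asymptotic bias is calculated
in~\cite{Ti10}. It oscillates in $\log n$ when the logarithms of the transition
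probabilities are commensurable. Power-law accuracy for symmetric measures is
obtained in~\cite{KT09} by combining several estimators.

In~\cite{TK}, Timofeev and Kaltchenko introduced weak metrics that depend on an
arbitrary nondecreasing function $\lambda$. For a symmetric Bernoulli measure
they found a $\lambda$ for which the bias vanishes at every sample size; see
also~\cite{Ta12}. Further families of metrics, with parameters selected to reduce
the bias, are studied in~\cite{Ti13a,Ti13b}.

The work closest to ours is~\cite{Ti17,Ti19}. There Timofeev treats the existence
of unbiased estimators for one asymmetric measure, the binary measure with
$p_0=p_1^2$. He replaces the logarithm of the distance by an auxiliary function.
As in~\cite{Ta13}, this function need not come from a weak metric.

We ask whether the symmetric measures are the only Bernoulli measures whose bias
can be removed by a weak metric. The proof in~\cite{TK} rests on the fact that the
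measure of a ball does not depend on its center, and this fails for asymmetric
measures. Nevertheless, the answer is no. Let $d_1$ letters have probability
$1-\theta$ and let the other $d_2$ letters have probability $1-\theta^2$.
We prove that an unbiased weak metric exists if and only if
$$
\frac{d_2}{d_1}\Bigl(1+\frac1\theta\Bigr)\le\frac{\sqrt2-1}{2}.
$$
The smallest example in this family has eleven letters of probability
$(13-\sqrt{165})/2\approx0.0774$ and one letter of probability $\approx0.1488$.
The measure of~\cite{Ti17,Ti19} is the case $d_1=d_2=1$, so it has no unbiased
weak metric.

We also show that for strongly asymmetric measures no choice of $\lambda$ gives
the accuracy $O(n^{-c})$ sought in~\cite{TK}, even if the measure is known when
$\lambda$ is chosen.

After the definitions, the material is arranged in three sections:
\begin{itemize}
\item In Section~\ref{Met}, we describe a weak metric by a measure on mismatch
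patterns and turn unbiasedness into an equation for this measure.
\item In Section~\ref{Neg}, we prove two impossibility theorems. The first covers,
in particular, all asymmetric binary measures. The second concerns power-law bias.
\item In Section~\ref{Est}, we construct the unbiased metrics and prove that the
threshold above is exact.
\end{itemize}

\section{Notation and Definitions}

Let $A$ be an alphabet of $d\ge2$ letters, and let $\mu$ be the Bernoulli measure
on $\Omega=A^{\NN}$ with letter probabilities $p_a>0$. Put $q_a=1-p_a$ and
$h=-\sum_ap_a\log p_a$. The least and the greatest of the $p_a$ are $p_-$ and
$p_+$. The measure is \emph{asymmetric} if $p_-<p_+$.

Let $\lambda:[0,\infty)\to[0,1]$ be nondecreasing, with $\lambda(0)=0$.
Following~\cite{TK}, put $\alpha^{(0)}=0$ and
\begin{equation}\label{alpha}
\alpha^{(m)}(a\bx,b\by)=
\begin{cases}
1+\alpha^{(m-1)}(\bx,\by),&a=b,\\
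\lambda\bigl(\alpha^{(m-1)}(\bx,\by)\bigr),&a\ne b.
\end{cases}
\end{equation}
These functions increase to a limit $\alpha=\alpha^{(\infty)}$. By a \emph{weak
metric} we always mean a function $\rho=e^{-\alpha}$ of this form. Its open balls
are denoted by $B(\bx,r)$.

For independent points $\bxi_0,\dots,\bxi_n$ with law $\mu$, the estimator is
\begin{equation}\label{eta}
\eta_n^{(k,m)}=k\bigl(r_n^{(k,m)}-r_n^{(k+1,m)}\bigr),\qquad
r_n^{(k,m)}=\frac1{n+1}\sum_{j=0}^n\max_{i:i\ne j}{}^{(k)}
\alpha^{(m)}(\bxi_i,\bxi_j),
\end{equation}
where $\max^{(k)}$ is the $k$th largest value. We write $\eta_n^{(k)}$ when
$m=\infty$. A weak metric is \emph{unbiased for} $\mu$ if
$\EE\eta_n^{(k)}=1/h$ for all $n>k\ge1$.

\medskip
{\bf Problem Statement:}\\
Decide whether an asymmetric Bernoulli measure can have an unbiased weak metric.
The function $\lambda$ may depend on $\mu$, but not on $n$.

\section{Weak Metrics and Mismatch Patterns}\label{Met}

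Order $\Sigma=\{0,1\}^{\NN}$ lexicographically, and let $\Sigma_1$ consist of the
sequences that begin with $1$. The \emph{pattern} of $(\bx,\by)$ is the sequence
$w\in\Sigma$ with $w_i=1$ exactly when $x_i\ne y_i$. By induction
in~\eqref{alpha}, $\alpha$ is a nonincreasing function of the pattern, and
$$
\alpha(0w)=1+\alpha(w),\qquad \alpha(1w)\le1,\qquad \alpha(1^\infty)=0 .
$$
For $0<t<1$ let $W(t)=\inf\{w\in\Sigma_1:\alpha(w)\le t\}$. The law $\nu$ of
$W(t)$, for uniformly distributed $t$, is the \emph{pattern measure} of the metric.

\begin{proposition}\label{pat}
Every nonatomic probability measure $\nu$ with support $\Sigma_1$ is the pattern
measure of a weak metric with continuous, strictly increasing $\lambda$.
For this metric,
\begin{equation}\label{anu}
\alpha(0^jw)=j+\nu\{w':w'>w\}\quad(w\in\Sigma_1),\qquad
\alpha^{(m)}(w)=\alpha(w_1\dots w_m1^\infty)\quad(w\in\Sigma).
\end{equation}
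\end{proposition}

\begin{proof}
Define $\tilde\alpha$ by the first formula, with $\tilde\alpha(0^\infty)=\infty$.
By the assumptions on $\nu$, we have $\tilde\alpha(w)=\Psi(\sum w_i2^{-i})$ for a
decreasing homeomorphism $\Psi:[0,1]\to[0,\infty]$. Put
$\lambda(\Psi(s))=\Psi((1+s)/2)$. Then
$\tilde\alpha(1w)=\lambda(\tilde\alpha(w))$, and induction gives
$\alpha^{(m)}(w)=\tilde\alpha(w_1\dots w_m1^\infty)$. Hence
$\alpha=\tilde\alpha$, and $W(t)$ is the $(1-t)$-quantile of $\nu$.
\end{proof}

Let $V_{\bx}(w)$ be the $\mu$-measure of the set of $\by$ for which the pattern of
$(\bx,\by)$ exceeds $w$. For $b\in\{0,1\}$ we have
\begin{equation}\label{maps}
V_{a\bx}(bw)=\phi_{a,b}(V_{\bx}(w)),\qquad
\phi_{a,0}(v)=q_a+p_av,\quad\phi_{a,1}(v)=q_av .
\end{equation}
The operators $T_b=\sum_ap_a(\phi_{a,b})_*$ act on measures on $[0,1]$ and preserve
mass. On densities, extended by zero outside $(0,1)$, they are
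$$
T_0f(v)=\sum_af\Bigl(\frac{v-q_a}{p_a}\Bigr),\qquad
T_1f(v)=\sum_a\frac{p_a}{q_a}f\Bigl(\frac v{q_a}\Bigr).
$$
Let $M$ be the law of $V_{\bxi}(W)$, where $\bxi\sim\mu$ and $W\sim\nu$ are
independent. It is supported in $[0,1-p_-]$. Put $U=\sum_{j\ge0}T_0^jM$.

\begin{lemma}\label{crit}
For $n>k\ge1$,
\begin{equation}\label{mean}
\EE\eta_n^{(k)}=k\binom nk\int(1-v)^kv^{n-k}\,U(dv).
\end{equation}
The metric is unbiased if and only if $M$ has the density
\begin{equation}\label{target}
f_*(v)=\frac1{h(1-v)}\sum_ap_a{\bf 1}\{v<q_a\}.
\end{equation}
This is already forced if $\EE\eta_n^{(k)}=1/h$ for one $k$ and all large $n$.
\end{lemma}

\begin{proof}
A single pattern has probability zero, so
$1-\mu(B(\bx,e^{-j-t}))=V_{\bx}(0^jW(t))$ for integers $j\ge0$ and $0<t<1$.
The gap between the $k$th and $(k+1)$th largest values of
$\alpha(\bxi_i,\bxi_0)$ is the length of the set of $s>0$ for which
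$B(\bxi_0,e^{-s})$ contains exactly $k$ of the other points. Taking expectations
gives~\eqref{mean}. The integral is finite because $1-v\le p_+^j$ on the support
of $T_0^jM$.

Let $U_*=dv/(h(1-v))$. Direct substitution gives $U_*-T_0U_*=f_*\,dv$.
If $M=f_*\,dv$, the series for $U$ telescopes to $U_*$, and~\eqref{mean} equals
$1/h$ by the beta integral.

Conversely, let~\eqref{mean} equal $1/h$ for $n\ge n_0$. The finite measures
$(1-v)^kv^{n_0-k}U$ and $(1-v)^kv^{n_0-k}U_*$ have the same moments, so $U=U_*$
on $(0,1)$. The measure $U$ has no atom at $1$, and an atom at $0$ would give atoms
at the points $q_a$. Hence $U=U_*$ and $M=U-T_0U=f_*\,dv$.
\end{proof}

\section{Measures with Unavoidable Bias}\label{Neg}

\begin{theorem}\label{nec}
Let an asymmetric measure $\mu$ have an unbiased weak metric, and let $d_\pm$ be
the number of letters of probability $p_\pm$. Then
$K(s)=\sum_ap_aq_a^{s-1}$ has no zeros with $\re s>0$, and
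\begin{equation}\label{dom}
\frac{d_-p_-}{1-p_-}\ge\frac{d_+p_+}{1-p_+}.
\end{equation}
In particular, a measure with a unique least likely letter has no unbiased weak
metric. This includes every asymmetric binary measure.
\end{theorem}

\begin{proof}
Since $W$ begins with $1$, the variable $V_{\bxi}(W)$ is the product of
$q_{\xi_1}$ and an independent variable in $[0,1]$. Hence, for $\re s>0$, the
function
$$
I(s)=h\,\EE V_{\bxi}(W)^{s-1}=\sum_ap_a\int_0^{q_a}\frac{v^{s-1}}{1-v}\,dv
$$
vanishes on the set $Z=\{s:\re s>0,\ K(s)=0\}$. Put
$u_r(v)=(v\frac{d}{dv})^r\frac1{1-v}$ and $S_r(s)=\sum_ap_aq_a^su_r(q_a)$.
Integration by parts gives
$$
I(s)=\sum_{i=0}^r(-1)^is^{-i-1}S_i(s)+O(|s|^{-r-2}),
$$
uniformly for $\re s$ in compact subsets of $(0,\infty)$.

We show by induction that every $S_r$ vanishes on $Z$. Let $s_0\in Z$, and choose
$t_j\to\infty$ with $q_a^{it_j}\to1$ for all $a$. By Hurwitz's theorem, $Z$
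contains points $s_j=s_0+it_j+o(1)$. If $S_0,\dots,S_{r-1}$ vanish on $Z$, then
$0=s_j^{r+1}I(s_j)\to(-1)^rS_r(s_0)$, as required.

Now $u_r$ is a polynomial of degree $r+1$ in $1/(1-v)$ without constant term.
Thus $s_0\in Z$ would give $\sum_aq_a^{s_0}p_a^{-r}=0$ for all $r\ge0$.
After grouping equal probabilities, this contradicts the invertibility of a
Vandermonde matrix. So $Z$ is empty.

Let $c$ be the ratio of the right side of~\eqref{dom} to the left side, and let
$\ell=\log\frac{1-p_-}{1-p_+}$. For $\delta>0$ put
$$
E(s)=\frac{K(s+\delta)}{d_-p_-(1-p_-)^{s+\delta-1}}
=1+\dots+ce^{-\ell(s+\delta)} .
$$
This function is bounded away from zero on $\re s\ge0$. Otherwise a limit of its
vertical translates would have a zero there, and Hurwitz's theorem would give a
point of $Z$. Hence $e^{-\ell s}E(-s)/E(s)$ is bounded on $\re s\ge0$. It has
modulus $1$ on the imaginary axis, so its modulus is at most $1$ by the
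Phragm\'en--Lindel\"of principle. Letting $s\to+\infty$ gives
$ce^{-\ell\delta}\le1$. Finally let $\delta\to0$.
\end{proof}

The next proof starts with the Mellin transform method familiar from the analysis
of digital trees; see~\cite{FRV}. We use it to show that a small bias prevents $M$
from concentrating on short intervals.

\begin{theorem}\label{slow}
Let $p_+\ge0.77$. For every weak metric, every $k\ge1$ and every $c>0$,
$$
\limsup_{n\to\infty}n^c\bigl|\EE\eta_n^{(k)}-1/h\bigr|=\infty .
$$
If, in addition, all ratios $\log p_a/\log p_b$ are rational, then
$\EE\eta_n^{(k)}$ does not converge to $1/h$.
\end{theorem}

\begin{proof}
Use the coordinate $Y=-\log(1-v)$, in which $\phi_{a,0}$ is translation by
$-\log p_a$. For $\re s>0$,
$$
\cU(s):=\int e^{-sY}dU=\frac1{D(s)}\int e^{-sY}dM,\qquad
D(s)=1-\sum_ap_a^{1+s}.
$$
The last integral is entire and bounded in vertical strips. Average the right side
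of~\eqref{mean} over a Poisson variable $n$ with mean $x$. The result is
$\mathcal B(x)=\Gamma(k)^{-1}\int(xe^{-Y})^k\exp(-xe^{-Y})\,dU$, and
\begin{equation}\label{mellin}
\int_0^\infty\mathcal B(x)x^{-s-1}dx=\frac{\Gamma(k-s)}{\Gamma(k)}\,\cU(s),
\qquad0<\re s<1 .
\end{equation}

If either assertion fails, then for some $c\in(0,1)$
\begin{equation}\label{poles}
\text{the only pole of $\cU$ in $\re s>-c$ is the simple pole at $0$.}
\end{equation}
Indeed, in the first case $\mathcal B(x)=1/h+O(x^{-c})$, and~\eqref{mellin}
applies. In the second case $\mathcal B(x)=1/h+o(1)$, so~\eqref{mellin} excludes
nonzero poles on the imaginary axis. Moreover, $D$ then has an imaginary period,
so its zeros lie on finitely many vertical lines. We derive a contradiction
from~\eqref{poles}.

The vertical translates of $D$ form a normal family, and none of their limits
vanishes identically. Therefore each point of the strip $-c/2\le\re s\le1$ is the
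center of a circle of radius at most $c/4$ on which $|D|$ exceeds a fixed positive
constant. By the maximum principle, $\cU$ is bounded on the part of this strip
where $|s|\ge c/2$.

Let $0<\ell\le1$ and $y\ge0$. Let $\psi$ be the trapezoidal function equal to $1$
on $[y,y+\ell]$ and supported on $[y-\ell,y+2\ell]$. In the strip, its transform
$\tilde\psi(s)=\int\psi(Y)e^{sY}dY$ is
$O(e^{y\re s}\ell(1+\ell|\im s|)^{-2})$. Move the contour in
$\int\psi\,dU=\frac1{2\pi i}\int_{\re s=1}\tilde\psi\,\cU\,ds$ to $\re s=-c/2$.
We obtain
$$
U\{y\le Y\le y+\ell\}\le C(\ell+e^{-cy/2}).
$$
The measure $T_0^jM\le U$ is a mixture of at most $(j+1)^d$ translates of $M$,
each by at least $-j\log p_+$. Take the translate of greatest weight, with $j$
a sufficiently large multiple of $\log(e/\ell)$. The coordinates $v$ and $Y$ are
bi-Lipschitz equivalent on the support of $M$. Hence, for every interval
$I\subset[0,1]$,
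\begin{equation}\label{frost}
M(I)\le C|I|\log^d(e/|I|).
\end{equation}

Let $a$ be the most likely letter, and fix $b\ne a$. Let $w$ be a binary word of
length $l$ that begins with $1$. Suppose that it has $|w|_1$ ones, and runs of
zeros of lengths $L_1,\dots,L_r$. Consider the words $x\in A^l$ that have $a$ at
the ones of $w$ and, on the $i$th run of zeros, have $\lfloor L_i/2\rfloor$
letters $b$ and otherwise letters $a$. The maps $\phi_{a,0}$ and $\phi_{b,0}$
commute. So all these words give the same interval
$I=\phi_{x_1,w_1}\circ\dots\circ\phi_{x_l,w_l}([0,1])$, and $|I|\ge p_-^l$.
Each word has probability $|I|(p_a/q_a)^{|w|_1}$. By~\eqref{maps}
and~\eqref{frost}, the cylinder of $w$ satisfies
$$
\nu(w)\le Cl^d\,(q_a/p_a)^{|w|_1}\prod_i\binom{L_i}{\lfloor L_i/2\rfloor}^{-1}.
$$
Summing over $w$ gives $1\le Cl^d\varsigma_l$, where
$$
\sum_l\varsigma_lz^l=\frac{B_1(1+B_0)}{1-B_0B_1},\quad
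B_0=\sum_{L\ge1}\binom L{\lfloor L/2\rfloor}^{-1}z^L,\quad
B_1=\sum_{L\ge1}\Bigl(\frac{q_az}{p_a}\Bigr)^L .
$$
The binomial coefficients here are $1,2,3,6,10,\dots$, with successive ratios at
least $3/2$. Thus $B_0(1)\le2.3$, while $B_1(1)\le23/54$. The product is less than
$1$, and it remains so for some $z>1$. Hence $\varsigma_l$ decays exponentially,
which is a contradiction.
\end{proof}

\section{Unbiased Entropy Estimator}\label{Est}

For integers $d_1,d_2\ge1$, let $\theta\in(0,1)$ be the root of
$d_1(1-\theta)+d_2(1-\theta^2)=1$. Let $\mu_{d_1,d_2}$ have $d_1$ letters of
probability $p=1-\theta$ and $d_2$ letters of probability $1-\theta^2$. Put
$$
\sigma=\frac{d_2}{d_1},\quad\tau=\frac\theta{1+\theta},\quad
\eps=\frac\sigma\tau,\quad\Lambda=\sum_a\frac{p_a}{q_a},\quad
\kappa(z)=\frac{z+\eps z^2}{1+\eps}.
$$
The two groups of letters have total probabilities $\pi_1=1/(1+\eps\theta)$ and
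$\pi_2=1-\pi_1<\eps/(1+\eps)$.

To construct $\nu$, we split a pattern at its first zero. This leads to the
equation
\begin{equation}\label{split}
f=\sum_{L\ge0}T_1^LT_0f_L .
\end{equation}
We must solve it with positive $f_L$ for $f=f_*$, then for each resulting $f_L$,
and so on indefinitely.

Record the restrictions of $f$ to the intervals $(\theta^{i+1},\theta^i)$ in the
formal series
$$
\hat f(z)(v)=\sum_{i\ge0}z^if\bigl(\theta^i(\theta+pv)\bigr),\qquad0<v<1 .
$$
Since each $q_a$ equals $\theta$ or $\theta^2$, we have
$\widehat{T_1f}=\Lambda\kappa(z)\hat f$ and $\widehat{T_0f}=d_1\cA(z)f$, where
$$
\cA(z)=I+\sigma C_0+\sigma zC_1,\qquad
C_0f(v)=f(\tau+(1-\tau)v),\quad C_1f(v)=f(\tau v).
$$
Hence~\eqref{split} is equivalent to the formal identity
\begin{equation}\label{main}
\hat f(z)=\cA(z)G(\kappa(z)),\qquad
G(y)=\sum_{L\ge0}g_Ly^L,\quad g_L=d_1\Lambda^Lf_L .
\end{equation}
The inverse series of $y=\kappa(z)$ is
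$$
z(y)=\sum_{i\ge1}(-1)^{i-1}z_iy^i,\qquad
z_i=\frac1i\binom{2i-2}{i-1}\eps^{i-1}(1+\eps)^i .
$$

Put $x_j=\theta^j$ and $b_j(v)=(\theta+pv)^j$. If $f=v^j$, then
$\hat f=b_j/(1-x_jz)$. For $y=\kappa(z)$ and $0<x\le1$, we have
\begin{equation}\label{mode}
\frac1{1-xz}=\frac{1+\gamma(x)z}{1-\beta(x)y},\qquad
\gamma(x)=\frac{\eps x}{x+\eps},\quad
\beta(x)=\frac{(1+\eps)x^2}{x+\eps}=\frac1{\kappa(1/x)} .
\end{equation}
For the density~\eqref{target}, with $\varphi_i(v)=p/(1-\theta^i(\theta+pv))$,
\begin{equation}\label{star}
ph\hat f_*(z)=\pi_1\varphi_1z+\sum_{i\ge2}\varphi_iz^i
=\sum_{j\ge0}px_j\chi_j(z)b_j,\qquad
\chi_j(z)=\frac z{1-x_jz}-\pi_2z .
\end{equation}

We work in the Banach space $\cW$ of series $f=\sum c_jv^j$ with the norm
$$
\|f\|=4|f|_1+[f],\qquad|f|_1=\sum|c_j|,\quad[f]=\sum j|c_j| .
$$
The operators $C_0,C_1$ do not increase $|f|_1$, and
$[C_0f]\le(1-\tau)[f]$, $[C_1f]\le\tau[f]$. On $[0,1]$ we have
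$|C_0f-f|\le\tau[f]$ and $|C_1f-f|\le(1-\tau)[f]$.
Also $|b_j|_1=1$ and $[b_j]=jp$. For real $f$ put
$$
J(f)=4\min f-[f],
$$
where minima and maxima are taken over $[0,1]$. This functional is continuous,
superadditive and positively homogeneous, and $J(f)\ge-\|f\|$. If $J(f)>0$, then
$f>0$ and $\max f\le\min f+[f]\le5\min f$.

In the next two lemmas we assume that
\begin{equation}\label{cond}
\eps\le(\sqrt2-1)/2,\qquad\text{that is,}\qquad4\eps(1+\eps)\le1 .
\end{equation}
Then $\sigma<\eps/2$ forces $d_1\ge10$, so $12p-p^2\le1$. It follows that
$$
\sigma<0.1036,\qquad p<0.084,\qquad-\log\theta<0.088,\qquad0.478<\tau<0.5 .
$$
Put $R=1+\sqrt2$. Then $R\le1/(2\eps)$ and $\gamma(x)\le\gamma(1)\le R^{-2}$.
The Catalan series gives $\sum z_i\le2(1+\eps)\le R$ and $z(1)=1$.
Finally, $iz_i$ is decreasing and $z_3\le z_2/2$.

\begin{lemma}\label{cone}
If $J(f)>0$, then~\eqref{main} has a solution with $J(g_L)>0$ and
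$\min g_L\ge0.19\min f$ for all $L\ge0$.
\end{lemma}

\begin{proof}
Write $z=z(y)$; all coefficients below are taken with respect to $y$.
Multiplication by $z$ has norm at most $R$ on series with bounded coefficients.
By~\eqref{mode}, the coefficients of $1/(1-x_jz)$ are at most $1+1/R=\sqrt2$ in
modulus. Since $\sigma(1+R)<1$, the Neumann series gives a solution with
$\sup_L\|g_L\|<\infty$, and
\begin{equation}\label{der}
\sup_L[g_L]\le\frac{\sqrt2\,p\,[f]}{1-\sigma(1-\tau+\tau R)}\le0.145[f].
\end{equation}

Let $\bar\kappa=\kappa'(1)\ge1$ and $x=e^{-s}$, $s\ge0$. The polynomial $\kappa$
generates a distribution on $\{1,2\}$. Jensen's inequality and Hoeffding's
lemma~\cite{Ho} give
$\bar\kappa s\le\log\kappa(e^s)\le\bar\kappa s+s^2/8$. Therefore
$$
0\le x^{\bar\kappa L}-\beta(x)^L\le e^{-sL}Ls^2/8\le s/(8e).
$$
Also $0\le\gamma(1)-\gamma(x)\le\eps s/4$, because $x\gamma'(x)\le\eps/4$.
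Apply these bounds in~\eqref{mode} to each monomial of $f$. With
$$
Q(y)=\sum_{L\ge0}y^Lf\bigl(\theta^{\bar\kappa L}(\theta+pv)\bigr),
$$
the coefficients of $\hat f(z)-(1+\gamma(1)z)Q$ are bounded on $[0,1]$ by
$$
0.088\Bigl(\frac{R\eps}4+\frac{\sqrt2}{8e}\Bigr)[f]\le0.017[f].
$$
By~\eqref{der}, the coefficients of $\cA(z)G-(1+\sigma+\sigma z)G$ are bounded by
$0.145\,\sigma(\tau+(1-\tau)R)[f]\le0.027[f]$.

Put $\sigma'=\sigma/(1+\sigma)$. The absolute coefficients of $1/(1+\sigma'z)$ sum
to at most $1/(1-\sigma'R)<1.3$. Hence $(1+\sigma)G$ differs from $HQ$ by a series
with coefficients bounded by $0.06[f]$, where
$$
H=1+(\gamma(1)-\sigma')\frac z{1+\sigma'z},\qquad
0<\gamma(1)-\sigma'\le\gamma(1)(1-\tau)<0.09 .
$$
The absolute coefficients of $z/(1+\sigma'z)$ sum to at most $3.14$, and their
signed sum is $1/(1+\sigma')>0.9$. So the negative ones have total modulus at most
$1.12$, and those of $H$ have total modulus at most $0.11$. The constant term of
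$H$ is $1$, and the coefficients of $Q$ are values of $f$. Thus
$$
(1+\sigma)g_L\ge\min f-0.11\max f-0.06[f]\ge0.89\min f-0.17[f]\ge0.21\min f .
$$
This gives $\min g_L\ge0.19\min f$. By~\eqref{der},
$[g_L]\le0.58\min f<4\min g_L$.
\end{proof}

The discontinuous density $f_*$ needs a separate argument.

\begin{lemma}\label{first}
For $f=phf_*$, equation~\eqref{main} has a solution with $g_0=0$ and $J(g_L)>0$
for all $L\ge1$.
\end{lemma}

\begin{proof}
Since $\cA(0)$ is invertible on $\cW$, the equation determines the $g_L$
recursively, and $g_0=0$.

\emph{The cases $L=1,2$.} Let $\psi=\cA(0)^{-1}\varphi$. Since
$\sigma(1-\tau)\le\eps/4$, we have
$$
[\psi]\le1.055[\varphi],\qquad
|(1+\sigma)\psi-\varphi|\le\sigma\tau[\psi]\le0.055[\varphi].
$$
Consequently
\begin{equation}\label{test}
\min\varphi>0.35[\varphi]\quad\Longrightarrow\quad J(\cA(0)^{-1}\varphi)>0 .
\end{equation}
The function $\varphi_1=1/(1+\theta-\theta v)$ has values in $[1/2,1]$, and
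$[\varphi_1]=\theta$. So $\psi=\cA(0)^{-1}\varphi_1$ satisfies $J(\psi)>0$, and
$g_1=z_1\pi_1\psi$. Comparing the coefficients of $y^2$ gives
$$
\cA(0)g_2=z_1^2\varphi,\qquad
\varphi=\varphi_2-\eps\pi_1(\varphi_1+\tau C_1\psi).
$$
Here $\eps\pi_1<0.175$, $\varphi_2\ge\varphi_1/(1+\varphi_1)$ and
$[\varphi_2]=\tau^2$. Since $\psi>0$, we have $\psi\le\varphi_1$, and therefore
$\tau C_1\psi\le\theta/(1+2\theta)<1/3$. The function $t/(1+t)-0.175t$ increases
on $[1/2,1]$. Hence
$$
\min\varphi\ge\tfrac13-0.175\bigl(\tfrac12+\tfrac13\bigr)>0.187,\qquad
[\varphi]\le\tfrac14+0.175\bigl(1+\tfrac{1.055}4\bigr)<0.472 .
$$
By~\eqref{test}, $J(g_2)>0$.

\emph{A formula for $L\ge3$.} Let $\re z\ge-1/(2\eps)$. The polynomial
$\cA(z)v^j$ has leading coefficient $1+\sigma(1-\tau)^j+\sigma z\tau^j$. Its other
coefficients are positive and sum to $\sigma(1-(1-\tau)^j)$. The modulus of the
leading coefficient exceeds this sum by at least
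$$
1-\sigma+2\sigma(1-\tau)^j-\tfrac12\tau^{j+1}
\ge1-\sigma-\bigl(\tfrac14-2\sigma\bigr)2^{-j}\ge\tfrac34+\sigma .
$$
The weights $4+j$ of the norm increase with $j$. So, by diagonal dominance,
$\cA(z)$ is invertible and
$$
\|\cA(z)^{-1}\|\le N:=(3/4+\sigma)^{-1}.
$$

Put $s_0=1/(4\eps(1+\eps))$. The function $z(y)$ maps
$\CC\setminus(-\infty,-s_0]$ conformally onto $\re z>-1/(2\eps)$. Its boundary
value $\zeta=z(-s+i0)$, $s\ge s_0$, satisfies
$$
\re\zeta=-\frac1{2\eps},\qquad\im\zeta\ge0,\qquad\eps|\zeta|^2=(1+\eps)s .
$$
Let $F_j(z)=\chi_j(z)\cA(z)^{-1}b_j$. Then $F_j(z(y))$ is $O(|y|^{1/2})$ at
infinity, and by~\eqref{mode} its only pole is $y=1/\beta(x_j)$. Note that
$1+\gamma(x)/x=x\beta'(x)/\beta(x)$. Cauchy's formula and~\eqref{star} give
$g_L=\sum_j\omega_j\psi_j+\Delta$, where
$$
\omega_j=px_j\beta'(x_j)\beta(x_j)^{L-1},\qquad\psi_j=\cA(1/x_j)^{-1}b_j,
$$
$$
\Delta=\frac{(-1)^{L-1}}\pi\sum_jpx_j\int_{s_0}^\infty\im F_j(\zeta)\,s^{-L-1}ds .
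$$
Imaginary parts in $\cW$ are taken coefficientwise. Cauchy's formula for $z(y)$
itself gives
\begin{equation}\label{zi}
z_i=\frac1\pi\int_{s_0}^\infty\im\zeta\;s^{-i-1}ds,\qquad i\ge1 .
\end{equation}

\emph{The poles.} The operator $D=I+(\sigma/x_j)C_1$ is diagonal, with entries at
least $1$, and $\psi_j=D^{-1}b_j-\sigma D^{-1}C_0\psi_j$. Hence
$|\psi_j|_1\le1/(1-\sigma)$ and $[\psi_j]\le1.055jp$. The coefficients of
$D^{-1}b_j$ are nonnegative, and its constant term is
$x_j^2/(x_j+\sigma)\ge x_j-\sigma$. So
$\min\psi_j\ge x_j-\sigma-\sigma/(1-\sigma)\ge x_j-0.22$, and
$$
J(\psi_j)\ge t_j:=4x_j-0.88-1.055jp .
$$
Under the probability weights $(1-\theta^3)\theta^{3j}$, the mean of $x_j$ is at
least $3/4$ and the mean of $jp$ is at most $1/3$. Thus the mean of $t_j$ exceeds
$1.76$.

The function $\beta$ is increasing and convex, with $\beta(0)=0$ and $\beta(1)=1$.
Since $L\ge3$, both $\omega_j/\theta^{3j}$ and $t_j$ decrease with $j$.
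Chebyshev's sum inequality gives $\sum\omega_jt_j\ge1.76\sum\omega_j$.
By convexity, $L\omega_j\ge\beta(x_j)^L-\beta(x_{j+1})^L$, so
$\sum\omega_j\ge1/L$. We conclude that
\begin{equation}\label{polepart}
J\Bigl(\sum_j\omega_j\psi_j\Bigr)\ge\frac{1.76}L .
\end{equation}

\emph{The cut.} Subtracting $F_j(\bar\zeta)$ from $F_j(\zeta)$, we find
$$
\frac{\im F_j(\zeta)}{\im\zeta}=\cA(\zeta)^{-1}
\left[\Bigl(\frac1{|1-x_j\zeta|^2}-\pi_2\Bigr)\cA(0)
+\frac{\sigma x_j|\zeta|^2}{|1-x_j\zeta|^2}\,C_1\right]\cA(\bar\zeta)^{-1}b_j .
$$
We have $|1-x\zeta|^2\ge(1+x/(2\eps))^2\ge\max\{(1+Rx)^2,\,2x/\eps\}$.
So the factor at $C_1$ is at most $\sigma(1+\eps)s/2$. The factor at $\cA(0)$ has
modulus at most $\vartheta(x_j)$, where
$\vartheta(x)=\max\{(1+Rx)^{-2},R^{-2}\}$. By~\eqref{zi},
$$
\|\Delta\|\le N^2\sum_jpx_j(4+jp)
\Bigl((1+\sigma)\vartheta(x_j)z_L+\tfrac12\sigma(1+\eps)z_{L-1}\Bigr).
$$
Since $px_j=x_j-x_{j+1}$ and $jp\le-\log x_j$, the sums are bounded by the
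integrals $\int_0^1(4-\log x)\,dx=5$ and
$$
\int_0^1(4-\log x)\vartheta(x)\,dx
\le\frac4{1+R}+\frac{\log(1+R)}R+\frac{4.54\cdot0.086}R<1.85 .
$$
The last term accounts for $x>1-1/R$, where $4-\log x<4.54$ and $\vartheta(x)$
exceeds $(1+Rx)^{-2}$ by less than $0.086$.

For $L\ge3$ we have $Lz_L\le3z_2/2$ and $Lz_{L-1}\le3z_2$. Also
$$
N^2z_2\le\frac{\eps(1+\eps)^2}{(0.75+0.478\eps)^2}<0.42,
$$
since the middle expression increases with $\eps$. Therefore
$$
L\|\Delta\|\le\tfrac32\cdot0.42\,(1.1036\cdot1.85+5\cdot0.1036\cdot1.2072)<1.7 .
$$
Together with~\eqref{polepart}, this gives $J(g_L)>0$.
\end{proof}

\begin{theorem}\label{thr}
The measure $\mu_{d_1,d_2}$ has an unbiased weak metric if and only if
$$
\eps=\frac{d_2}{d_1}\Bigl(1+\frac1\theta\Bigr)\le\frac{\sqrt2-1}2 .
$$
In that case $\lambda$ can be taken continuous and strictly increasing.
\end{theorem}

\begin{proof}
\emph{Sufficiency.} By Lemma~\ref{first},
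$f_*=\sum_{L_1\ge1}T_1^{L_1}T_0f_{L_1}$ with $J(f_{L_1})>0$. Repeated use of
Lemma~\ref{cone} gives functions with $J>0$ such that
$$
f_{L_1\dots L_j}=\sum_{L\ge0}T_1^LT_0f_{L_1\dots L_jL}.
$$
The operators preserve mass, and $\int f_*=1$. So the numbers
$\int f_{L_1\dots L_j}$ are the finite-dimensional distributions of a random
sequence $L_1,L_2,\dots$. Let $\nu$ be the law of $W=1^{L_1}01^{L_2}0\dots$.

All these numbers are positive, so $\nu$ has support $\Sigma_1$.
By Lemma~\ref{cone}, each of the events $L_{j+1}=0$ and $L_{j+1}=1$ has conditional
probability at least $c_0=0.038/(d_1\Lambda)$, given $L_1,\dots,L_j$, for $j\ge1$.
Hence no value has conditional probability above $1-c_0$, and $\nu$ is nonatomic.

For every $j$,
$$
f_*=\sum_{L_1,\dots,L_j}T_1^{L_1}T_0\cdots T_1^{L_j}T_0f_{L_1\dots L_j}.
$$
By~\eqref{maps}, this identity couples a variable of density $f_*$ with
$V_{\bxi}(W)$: both are images of points of $[0,1]$ under the same composition of
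at least $j$ maps $\phi_{a,b}$. These maps are uniform contractions. Letting
$j\to\infty$, we get $M=f_*\,dv$. Proposition~\ref{pat} and Lemma~\ref{crit} now
give the required metric.

\emph{Necessity.} Suppose that an unbiased weak metric exists.
Inequality~\eqref{dom} says that $\eps\le1$, so $\sigma<1/2$. Since $M$ has no
atom at $0$, we have $W\ne1^\infty$ almost surely. Splitting $W$ at its first zero
gives $M=\sum_{L\ge1}T_1^LT_0M_L$ with nonnegative measures $M_L$.
The measure $M$ dominates a positive multiple of an affine image of $M_L$, so
$M_L$ has a bounded density $f_L$. Thus~\eqref{main} holds for $f=f_*$, with
$g_0=0$ and $g_L\ge0$. The operator $\cA(0)$ is invertible on both $L^\infty$ and
$\cW$, so by recursion $g_L\in\cW$.

By~\eqref{star}, $\hat f_*$ is holomorphic on $\CC\setminus[1,\infty)$, with values
in $\cW$. For $z\ge0$ the operator $\cA(z)$ is invertible, because
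$I+\sigma zC_1$ is diagonal with entries at least $1$ and $\|\sigma C_0\|<1$.
Hence $G(y)=\cA(z(y))^{-1}\hat f_*(z(y))$ continues analytically along $[0,1)$.
By Pringsheim's theorem, a power series with nonnegative coefficients is singular
at the positive point of its circle of convergence. So, for each $v\in[0,1]$, the
series $\sum g_L(v)y^L$ converges for $|y|<1$.

If~\eqref{cond} fails, then $-1<\kappa(z)\le0$ on the segment $[-1/\eps,0]$.
Identity~\eqref{main} continues analytically along this segment, for each $v$.
Since $\kappa(-1/\eps)=0$, it gives
$$
\hat f_*(-1/\eps)=\cA(-1/\eps)g_0=0 .
$$
But $\chi_j(-1/\eps)=\pi_2/\eps-1/(x_j+\eps)<0$ for every $j$. By~\eqref{star},
the left side is negative, a contradiction.
\end{proof}

\begin{corollary}
Every alphabet of $d\ge12$ letters carries an asymmetric Bernoulli measure with an
unbiased weak metric.
\end{corollary}

\begin{proof}
For $\mu_{d-1,1}$ we have $\theta>11/12$, so $\eps<23/121<0.2$.
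\end{proof}

No smaller alphabet occurs in this family: \eqref{cond} forces $d_1\ge10$, and
$\mu_{10,1}$ has $\eps>0.209$. The examples need not be close to symmetric.
For $d_1=10d_2$ and $d_2\to\infty$ we have $\eps\to1/5$, and the second group of
letters, one eleventh of the alphabet, has total probability tending to $1/6$.

Finally, logarithmically many coordinates of each sequence are enough.

\begin{corollary}
Assume~\eqref{cond} and take the metric constructed in Theorem~\ref{thr}.
For fixed $k$ and $m=\lceil C\log n\rceil$ with $C$ large enough,
$$
\EE\bigl(\eta_n^{(k,m)}-1/h\bigr)^2=O(n^{-1}\log^8n).
$$
\end{corollary}

\begin{proof}
The terms of~\eqref{split} with index at least $L$ are supported in
$[0,\theta^L]$. Each density in the construction is bounded by a fixed multiple of
its integral. So a run of at least $L$ ones has conditional probability
$O(\theta^L)$. Together with the bound $1-c_0$, this shows that the $\nu$-measure
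of a cylinder is exponentially small in its length.

By~\eqref{anu}, $\alpha-\alpha^{(m)}$ is therefore exponentially small in $m$,
unless the two sequences share a prefix of length at least $m/2$. The length of
the common prefix has a geometric tail. Hence
$\EE(\alpha-\alpha^{(m)})(\bxi_0,\bxi_1)=O(c_1^m)$ for some $c_1<1$, and
$\EE\eta_n^{(k,m)}=1/h+O(nc_1^m)$. By~\cite[Proposition~3]{TK}, the variance of
$\eta_n^{(k,m)}$ is $O(n^{-1}\log^8n)$ whenever $k,m=O(\log n)$.
\end{proof}

\section{Conclusion}

Symmetry is not necessary for a weak metric to remove the bias exactly. For the
measures $\mu_{d_1,d_2}$ the bias can be removed precisely when
$\eps\le(\sqrt2-1)/2$. It cannot be removed when the least likely letter is unique,
and it cannot even be made $O(n^{-c})$ when $p_+\ge0.77$. These negative results
concern a fixed metric of the form~\eqref{alpha}; they do not cover other families
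or parameters that vary with $n$.

We have not classified all Bernoulli measures with an unbiased weak metric.
In particular, we do not know whether there are asymmetric examples on $3$ to $11$
letters, or how far the constant $0.77$ can be lowered.

\end{document}
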